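# Only Algebraic Manifolds Match the Hypersphere: A Degree Law for Gaussian Process Bandits with Squared Exponential Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider frequentist Gaussian process (GP) bandits with the squared exponential (SE) kernel. On the hypersphere $\mathbb S^d$, Iwazaki (2026) found the same factor $(\ln T/\ln\ln T)^d$ in a regret lower bound and in an upper bound on the maximum information gain $\gamma_T$. We ask which other $d$-dimensional domains are as easy as the hypersphere, and prove that they are exactly the algebraic ones. For every compact topological $d$-manifold $\mathcal X\subset\mathbb R^D$, the ratio $\gamma_T(\mathcal X)/\gamma_T(\mathbb S^d)$ converges to half the least degree of a $d$-dimensional algebraic variety containing $\mathcal X$. It tends to infinity if no such variety exists. The same degree determines the leading asymptotics of the Mercer eigenvalues and, up to absolute constants, the minimax regret at confidence $1-1/T$. No smoothness is assumed, and the results extend to fractal domains. Among closed manifolds, ellipsoids are the unique minimizers of the limiting ratio.

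## 1 Introduction

This paper concerns the role of the input domain in GP bandits, when the reward function has bounded norm in the reproducing kernel Hilbert space (RKHS) of the SE kernel. For $\mathbb S^d$, Iwazaki (2026) proved an $\Omega(\sqrt{T(\ln T/\ln\ln T)^d})$ regret lower bound and an $O((\ln T)^{d+1}(\ln\ln T)^{-d})$ bound on the maximum information gain (MIG). Both bounds also hold on $[0,1]^d$, where the second is now known to be tight (Janz et al., 2026; Ma & Scarlett, 2026).

This agreement suggests that $(\ln T/\ln\ln T)^d$ is a property of dimension $d$. There is, however, another explanation. Spherical harmonics are polynomials, and there are few of them because $\mathbb S^d$ satisfies a polynomial equation. We therefore ask:

> Which $d$-dimensional domains have the rate of the hypersphere, including its $\ln\ln T$ saving?

We show that the rate itself forces polynomial equations on the domain. Write
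$$N_T=\frac{\ln T}{\ln\ln T},\qquad M_T=\frac{N_T^d}{d!},\qquad \Gamma_T=\frac{(\ln T)^{d+1}}{2(d+1)!\,(\ln\ln T)^d}.$$

**Contributions.**

- We prove a rigidity theorem for arbitrary compact domains. If $\gamma_T=O(\Gamma_T)$ along even one subsequence, then the domain lies in a $d$-dimensional algebraic variety, apart from a set of Hausdorff dimension at most $d-1$ (Theorem 3.1).
- For topological manifolds and many fractals, $\gamma_T/\Gamma_T$ converges to the degree of the domain, which is a positive integer or infinity. We prove corresponding results for regret and eigenvalues (Theorems 3.2 and 3.3). Table 1 gives examples.
- The main technical step constructs many well-conditioned polynomials on any non-algebraic set of dimension greater than $d-1$, without Taylor expansions of the set (Section 4).
- We characterize ellipsoids by their MIG, and show that the dimension threshold and the divergence statement are both best possible (Section 5).

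**Table 1.** The behavior of $\gamma_T/\Gamma_T$. The sheared hyperspheres are defined in Section 5, and $\eta\ne0$ may be arbitrarily small.

| Domain | Earlier result | Limit (this paper) |
|---|---|---|
| $[0,1]^d$ | $\Theta(1)$ (Janz et al., 2026) | $1$ |
| Sierpiński triangle, $d=2$ | $O(1)$ (Iwazaki, 2026) | $1$ |
| $\mathbb S^d$ | $O(1)$ (Iwazaki, 2026) | $2$ |
| Torus of revolution, $d=2$ | – | $4$ |
| $\mathbb S^d$ sheared by $\eta x_1^j$ | – | $2j$ |
| $\mathbb S^d$ sheared by $\eta\sin x_1$ | – | $\infty$ |

**Limitations.** The results are asymptotic for a fixed domain and lengthscale. On a non-algebraic domain, we prove that the hypersphere rate fails but do not determine the true rate. Our regret bounds match for failure probabilities $\delta\le1/\ln T$. For constant $\delta$, they differ by a factor $O(\sqrt{\ln\ln T})$.

### 1.1 Related Works

**Regret and Information Gain.** Srinivas et al. (2010) introduced the MIG into regret analysis. Lower bounds for the SE kernel are due to Scarlett et al. (2017), Cai & Scarlett (2021), and Iwazaki (2026). Janz et al. (2026) determine the order of the MIG for domains with interior. Ma & Scarlett (2026) prove $\Omega(\sqrt{T\gamma_T/\ln T})$ expected regret for every non-constant continuous kernel on a compact domain. Their theorem converts MIG lower bounds, including ours, into regret lower bounds, but it does not evaluate $\gamma_T$. Our change-of-measure step is close to theirs and also tracks $\delta$.

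**Kernels on Algebraic Varieties.** The closest work is that of Altschuler & Parrilo (2023), who bound the approximate rank of a kernel on a variety through its Hilbert function. Our upper bounds use their idea, and our main contribution is the converse. Pauwels et al. (2021) recover algebraic information from the exact ranks of moment matrices. Exact ranks do not suffice here, since a polynomial may be nonzero on the domain and still too small to observe. Theorem 3.3 extends the leading eigenvalue asymptotics known for intervals (Widom, 1964) and hyperspheres (Minh et al., 2006).

**Algebraicity Criteria.** Sadullaev (1983) characterizes algebraic sets among complex analytic sets by a growth inequality for polynomials. Bos et al. (1995) characterize algebraic submanifolds among smooth ones by tangential Markov inequalities. These criteria require an inequality for every polynomial. Ours uses only a dimension count and applies to arbitrary compact sets. We choose auxiliary polynomials by counting linear conditions, a device from transcendence theory (see Bost, 2001). We also use a Remez inequality on fractal sets, of the type studied by Brudnyi & Brudnyi (2007), and prove the version we need.

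## 2 Preliminaries

### 2.1 Basic Problem Description

Let $1\le d\le D$, let $\mathcal X\subset\mathbb R^D$ be nonempty and compact, and let $k(x,y)=\exp(-\|x-y\|_2^2/\theta)$. Denote the RKHS of $k$ on $\mathcal X$ by $\mathcal H$. An unknown $f$ satisfies $\|f\|_{\mathcal H}\le B$. At step $t$, the learner selects $x_t\in\mathcal X$ and observes $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. After $T$ steps it reports a point $\hat x_T$. The cumulative and simple regrets are
$$R_T=\sum_{t=1}^T\bigl(\max_{\mathcal X}f-f(x_t)\bigr),\qquad r_T=\max_{\mathcal X}f-f(\hat x_T).$$
Let $\mathcal R_{T,\delta}(\mathcal X)$ be the infimum of those $R$ for which some algorithm has $\mathbb P_f(R_T>R)\le\delta$ for all such $f$. The MIG is
$$\gamma_T(\mathcal X)=\tfrac12\max_{x_1,\dots,x_T\in\mathcal X}\ln\det(I+\lambda^{-2}K_T),\qquad K_T=[k(x_s,x_t)]_{s,t\le T}.$$
The parameters $\theta,\lambda,\sigma,B>0$ are fixed. By rescaling $\theta$, we assume in the general arguments that $\|x\|_2\le1/2$ on $\mathcal X$.

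Let $\mathcal P_n$ and $\mathcal P_n^d$ be the spaces of real polynomials of degree at most $n$ on $\mathbb R^D$ and $\mathbb R^d$. We write $\|p\|_E=\sup_E|p|$, and $|p|_1$ for the sum of the absolute values of the coefficients. The norm $|\cdot|_1$ is submultiplicative. On $[-1,1]^D$, each $p\in\mathcal P_n$ satisfies
$$|p(x)|\le|p|_1,\qquad |p(x)-p(y)|\le n|p|_1\|x-y\|_\infty. \tag{1}$$
Hausdorff dimension is denoted by $\dim_H$.

### 2.2 Summary of the Polynomial Expansion

Put $w(x)=e^{-\|x\|_2^2/\theta}$ and $\phi_\alpha(x)=w(x)x^\alpha\sqrt{(2/\theta)^{|\alpha|}/\alpha!}$. Then $k(x,y)=\sum_\alpha\phi_\alpha(x)\phi_\alpha(y)$. Thus $\|f\|_{\mathcal H}$ is the least $\ell^2$ norm of a sequence $(c_\alpha)$ with $f=\sum c_\alpha\phi_\alpha$ on $\mathcal X$. It follows that
$$\|wp\|_{\mathcal H}\le e^{\frac12n\ln n+O(n)}|p|_1\qquad(p\in\mathcal P_n), \tag{2}$$
$$\sum_{|\alpha|>n}\phi_\alpha(x)^2\le\varepsilon_n^2:=\sum_{j>n}\frac{(2/\theta)^j}{j!}=e^{-n\ln n+O(n)}\qquad(x\in\mathcal X). \tag{3}$$

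### 2.3 Summary of Algebraic Degree

A *$d$-variety* is a finite, possibly empty, union of irreducible $d$-dimensional algebraic subsets of $\mathbb C^D$. A generic affine subspace of codimension $d$ meets a $d$-variety $V$ transversally in $\deg V$ regular points. The degree is additive over components. If $\mathcal X\subset V$, the Hilbert polynomial of $V$ gives
$$h(n):=\dim\mathcal P_n|_{\mathcal X}\le(\deg V)\,n^d/d!+O(n^{d-1}). \tag{4}$$
See Harris (1992, Lectures 13 and 18).

**Definition 2.1 (Degrees of a domain).** With minima taken over $d$-varieties and $\min\emptyset=\infty$, let
$$\deg_d\mathcal X=\min\{\deg V:\mathcal X\subset V\},$$
$$\underline{\deg}_d\mathcal X=\min\{\deg V:\dim_H(\mathcal X\setminus V)\le d-1\}.$$
We call $\mathcal X$ *$d$-thick* if each of its nonempty relatively open subsets has Hausdorff dimension greater than $d-1$.

The two degrees agree on $d$-thick domains, because $\mathcal X\setminus V$ is relatively open. Every compact topological $d$-manifold, with or without boundary, is $d$-thick, since Hausdorff dimension is at least topological dimension. Every connected compact set with more than one point is $1$-thick, and the Sierpiński triangle is $2$-thick. Note that $\deg_d\mathbb S^d=2$.

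## 3 Degree Law for the SE Kernel

The three theorems below are proved in Appendix B.

**Theorem 3.1 (Information gain).** For every compact $\mathcal X\subset\mathbb R^D$,
$$\underline{\deg}_d\mathcal X\le\liminf_{T\to\infty}\frac{\gamma_T(\mathcal X)}{\Gamma_T}\le\limsup_{T\to\infty}\frac{\gamma_T(\mathcal X)}{\Gamma_T}\le\deg_d\mathcal X.$$
In particular, if $\mathcal X$ is $d$-thick, then $\gamma_T(\mathcal X)/\Gamma_T\to\deg_d\mathcal X\in\{1,2,\dots,\infty\}$.

**Theorem 3.2 (Regret).** Let $\mathcal X$ be compact. Let $\delta=\delta_T\le1/16$ satisfy $\ln(1/\delta)=T^{o(1)}$, and put $S_T=\sigma\sqrt{TM_T\ln(1/\delta)}$.

1. We have $\liminf_T\mathcal R_{T,\delta}(\mathcal X)/S_T\ge\frac14(\underline{\deg}_d\mathcal X)^{1/2}$.
2. If $\delta\le1/\ln T$, then $\limsup_T\mathcal R_{T,\delta}(\mathcal X)/S_T\le C(\deg_d\mathcal X)^{1/2}$, where $C$ depends only on $D$. If $\ln(1/\delta)/\ln\ln T\to\infty$, then $C$ is absolute.

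Both statements also hold with $Tr_T$ in place of $R_T$.

**Theorem 3.3 (Eigenvalues).** Let $\mu$ be a finite Borel measure with compact support $\mathcal X$ that vanishes on sets of Hausdorff dimension at most $d-1$. The eigenvalues $\lambda_j$ of the integral operator of $k$ on $L^2(\mu)$ satisfy
$$\#\{j:\lambda_j>1/T\}/M_T\longrightarrow\deg_d\mathcal X.$$

Theorems 3.1 and 3.2, with $\delta=1/T$ and $\delta=1/16$, answer our question.

**Corollary 3.4 (Rigidity).** For a $d$-thick compact domain $\mathcal X$, the following are equivalent:

1. $\mathcal X$ is contained in a $d$-variety.
2. $\gamma_T(\mathcal X)=O(\gamma_T(\mathbb S^d))$.
3. $\mathcal R_{T,1/T}(\mathcal X)=O(\mathcal R_{T,1/T}(\mathbb S^d))$.

If they fail, both ratios tend to infinity, and the minimax expected cumulative regret is $\omega(\sqrt{T(\ln T/\ln\ln T)^d})$.

## 4 Proof Overview

### 4.1 A Replacement for Spherical Harmonics

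A general domain has no explicit Mercer basis. We instead count the polynomials that remain visible on it at exponentially fine precision.

Let $\mathrm{sd}_E(n,\eta)$, the *stable dimension*, be the largest dimension of a subspace of $\mathcal P_n$ on which $\|p\|_E\ge\eta|p|_1$. Define
$$\kappa_d(E)=\sup_{A>0}\ \liminf_{n\to\infty}\frac{\mathrm{sd}_E(n,e^{-An})}{n^d/d!}.$$
This quantity is monotone in $E$. Call an irreducible $d$-variety $V$ *essential* for $E$ if $\dim_H(E\cap V)>d-1$. In the following lemmas, $E$ is a compact subset of the ball of radius $1/2$.

**Lemma 4.1 (Algebraic part).** If every component of a $d$-variety $V$ is essential for $E$, then $\kappa_d(E)\ge\deg V$.

**Lemma 4.2 (Non-algebraic part).** If $\dim_HE>d-1$ and $E$ has no essential variety, then $\kappa_d(E)=\infty$.

**Lemma 4.3 (Structure).** If $\kappa_d(E)<\infty$, the union $V(E)$ of the essential varieties is a $d$-variety of degree at most $\kappa_d(E)$, and $\dim_H(E\setminus V(E))\le d-1$. Hence $\kappa_d(E)\ge\underline{\deg}_dE$ in all cases.

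The full proofs are in Appendix A.

**Proof Sketch for Lemma 4.2.** Suppose that $\kappa_d(E)$ is finite. Project $E$ to $\mathbb R^d$ and cut it into cells lying over cubes of side $r$.

We first show that on many cells, polynomials of a fixed degree $q$ have only $O(J^d)$ directions visible at precision $r^J$, with a constant independent of $q$. Otherwise, powers of Lagrange polynomials would glue these local directions into too many global ones. For a smooth manifold this local bound would follow from Taylor's theorem. Here it follows from the hypothesis itself.

Non-algebraicity supplies order $q^{d+1}$ polynomials of degree $q$. Taking $J$ proportional to $q$, we can make one of them tiny on several prescribed cells, and it must still be large on another cell. Its powers separate the new cell from the earlier ones. Each separated cell carries its own copy of the polynomials in $d$ variables, so $m$ cells give $\kappa_d(E)\ge m2^{-d}$. Since $m$ is arbitrary, this is a contradiction.

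### 4.2 Bounding Information Gain and Regret

By (2), a polynomial of degree $n$ costs at most $e^{\frac12n\ln n+O(n)}$ in RKHS norm. A further loss of $e^{An}$ does not change the leading exponent, however large the constant $A$ is. Thus almost $\kappa_d(\mathcal X)M_T$ directions are visible at noise level $T^{-1/2}$. Conversely, (3) and (4) leave only about $(\deg_d\mathcal X)M_T$ relevant directions. Experimental design, change of measure, and phased elimination turn these counts into the theorems.

## 5 Extremality of the Hypersphere and Sharpness

An *ellipsoid* is the image of $\mathbb S^d$ under an injective affine map. The results of this section are proved in Appendix C.

**Theorem 5.1.** Let $\mathcal X\subset\mathbb R^D$ be a compact topological $d$-manifold without boundary. Then
$$\lim_{T\to\infty}\gamma_T(\mathcal X)/\gamma_T(\mathbb S^d)\in\{1,\tfrac32,2,\dots,\infty\},$$
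and the limit equals $1$ if and only if $\mathcal X$ is an ellipsoid.

For an entire function $\varphi$ that is real on $\mathbb R$, define the sheared hypersphere
$$\mathcal X_\varphi=\{x+\varphi(x_1)e_{d+1}:x\in\mathbb S^d\}.$$

**Proposition 5.2.**

1. If $\varphi$ is a polynomial of degree $j\ge1$, then $\deg_d\mathcal X_\varphi=2j$. If $\varphi$ is not a polynomial, then $\deg_d\mathcal X_\varphi=\infty$.
2. For every sequence $\omega_T\to\infty$, some non-polynomial $\varphi$ has $\gamma_T(\mathcal X_\varphi)\le\omega_T\Gamma_T$ for all large $T$.
3. There is a compact $\mathcal X$, all of whose nonempty relatively open subsets have dimension exactly $d-1$, with $\deg_d\mathcal X=\infty$ and $\gamma_T(\mathcal X)=o(\Gamma_T)$.

Part 2 shows that Corollary 3.4 admits no universal rate of divergence for the MIG, even among analytic manifolds. Part 3 shows that the strict inequality in the definition of thickness is necessary.

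## 6 Discussion

At a fixed horizon, $\gamma_T$ depends continuously on the domain. Its leading constant does not: an arbitrarily small analytic shear changes it from $2$ to infinity. In contrast, the constant is unaffected by the lengthscale and by invertible affine maps. A natural next problem is to estimate the horizon at which a given perturbation becomes visible.

Lemma 4.3 involves no kernel. It may therefore be useful for other kernels whose RKHS contains weighted polynomials of controlled norm.

## 7 Conclusion

Among $d$-dimensional manifolds, the factor $(\ln T/\ln\ln T)^d$ found on the hypersphere characterizes the algebraic ones. Its coefficient in the information gain is the degree, and among closed manifolds it is smallest exactly for the affine images of the hypersphere.

## A Proofs of Lemmas in Section 4

The helper lemmas and the cited Facts D.3–D.5 are stated in Appendix D. The stable dimension is nondecreasing in $n$ and nonincreasing in $\eta$. Therefore, for fixed integers $t\ge1$ and $q\ge0$,
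$$\mathrm{sd}_E(tn+q,e^{-An})\ge Rn^d/d!\ \text{ for all large }n\quad\Longrightarrow\quad\kappa_d(E)\ge R/t^d. \tag{5}$$
Dyadic cubes are the half-open cubes obtained by repeatedly bisecting $[-1,1)^d$. There are $(2/r)^d$ of side $r$.

### A.1 Proof of Lemma 4.1

Let $V'$ be a component of $V$. Its real singular points form a real algebraic set of dimension at most $d-1$. Its regular part is covered by countably many holomorphic charts given by coordinate projections to $\mathbb C^d$. Hence some compact subset of $E\cap V'$ lies in one such chart and has an image $F\subset\mathbb R^d$ with $\dim_HF>d-1$.

Apply Lemma D.2 with $G=F$ to the real and imaginary parts of a complex polynomial. Fact D.4 then shows that $F$ is not pluripolar, so $E\cap V'$ is not pluripolar in $V'$. Fact D.5, applied to each component, gives for every compact $X\subset V$
$$\|p\|_X\le C_X^{\,n}\|p\|_E\qquad(p\in\mathcal P_n). \tag{6}$$

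Put $m=\deg V$. Real affine subspaces are Zariski dense among complex ones. We can therefore choose a real affine map $z:\mathbb C^D\to\mathbb C^d$ whose zero set meets $V$ transversally in $m$ regular points. Choose a real linear form $y$ that separates these points.

The implicit function theorem gives holomorphic sections $s_1,\dots,s_m$ of $z|_V$ through them, defined near a closed polydisc $U$ centered at $0$. Shrink $U$ so that the Vandermonde matrix $[y(s_i(\zeta))^j]_{1\le i\le m,\,0\le j<m}$ has a bounded inverse on $U$. Let $X=\bigcup_is_i(U)$.

Consider
$$p=\sum_{j=0}^{m-1}(a_j\circ z)\,y^j\in\mathcal P_{n+m},\qquad a_j\in\mathcal P_n^d.$$
Inverting the Vandermonde matrix gives $\|a_j\|_U\le C\|p\|_X$. Cauchy's estimates and (6) then give $\max_j|a_j|_1\le e^{O(n)}\|p\|_E$. Thus these polynomials form a space of dimension $m\binom{n+d}d$, on which $|p|_1\le e^{O(n)}\|p\|_E$. Now apply (5). ∎

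### A.2 A Local Consequence of Finite $\kappa_d$

Suppose $\dim_HE>d-1$. By Fact D.3, there is an orthogonal projection $\pi:\mathbb R^D\to\mathbb R^d$ with $\dim_H\pi(E)>d-1$. Let $\nu$ and $a$ be given by Lemma D.2 for $F=\pi(E)$. Note that $|p\circ\pi|_1\le D^{n/2}|p|_1$ for $p\in\mathcal P_n^d$. For a dyadic cube $I$, write $E_I=E\cap\pi^{-1}(I)$.

**Lemma A.1.** Let $K,q,J$ be positive integers with $\kappa_d(E)<K$. Call a dyadic cube $I$ of side $r$ *flat* if there is a subspace $Z_I\subset\mathcal P_q$, of codimension less than $K(2J+4)^d$, such that
$$\|Q\|_{E_I}\le r^J|Q|_1\qquad(Q\in Z_I).$$
Then there are arbitrarily small $r$ for which the flat cubes of side $r$ have total $\nu$-measure at least $1/2$.

*Proof.* Put $t=2J+4$, $R=Kt^d$, and $N=\dim\mathcal P_q$.

**Directions on a non-flat cube.** John's ellipsoid theorem, applied modulo the null space of the seminorm $\|\cdot\|_{E_I}$, gives a positive semidefinite quadratic form $\beta$ with
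$$\beta(Q)\le\|Q\|_{E_I}^2\le N\beta(Q).$$
Diagonalize $\beta$ with respect to the Euclidean coefficient norm, which satisfies $|Q|_2\le|Q|_1\le\sqrt N|Q|_2$. On the span of the eigenvectors with eigenvalue at most $r^{2J}/N$, we have $\|Q\|_{E_I}\le r^J|Q|_1$. On its orthogonal complement, $\|Q\|_{E_I}\ge r^J|Q|_1/N$.

Hence, if $I$ is not flat and $r\le1/N$, there is an $R$-dimensional subspace $W_I\subset\mathcal P_q$ with
$$\|Q\|_{E_I}\ge r^{J+1}|Q|_1\qquad(Q\in W_I). \tag{7}$$

**Interpolation.** Suppose that the conclusion fails. For any large $n$, set $r=4^{-3an}$, and let $G$ be the part of $\pi(E)$ covered by non-flat cubes of side $r$. Then $\nu(G)>1/2$, so Lemma D.2 gives
$$|p|_1\le r^{-1/3}\|p\|_G\qquad(p\in\mathcal P_n^d).$$
In particular, restriction to $G$ is injective on $\mathcal P_n^d$. Lemma D.1 gives $H=\binom{n+d}d$ nodes $z_j\in G$ and Lagrange polynomials $L_i$ with $|L_i|_1\le2r^{-1/3}$. Let $I_j$ be the cube containing $z_j$. By (1), for large $n$,
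$$|L_i-\mathbf 1\{i=j\}|\le2nr^{2/3}\le r^{1/2}\quad\text{on }I_j. \tag{8}$$

**Gluing.** For $Q_i\in W_{I_i}$, not all zero, form
$$P=\sum_{i=1}^H(L_i\circ\pi)^tQ_i\in\mathcal P_{tn+q}.$$
Normalize so that $\max_i|Q_i|_1=1$, and evaluate on $E_{I_i}$ for an index attaining the maximum. By (7) and (8), for large $n$,
$$\|P\|_E\ge2^{-t}r^{J+1}-Hr^{J+2}\ge r^{J+2}=e^{-O(n)}.$$
Also $|P|_1\le H(2r^{-1/3}D^{n/2})^t=e^{O(n)}$.

Thus the map $(Q_i)\mapsto P$ is injective, and $\mathrm{sd}_E(tn+q,e^{-An})\ge RH$ for a fixed $A$ and all large $n$. By (5), $\kappa_d(E)\ge R/t^d=K$, a contradiction. ∎

### A.3 Proof of Lemma 4.2

**A supply of polynomials.** Choose an irreducible algebraic set $Y\subset\mathbb C^D$ of least dimension subject to $\dim_H(E\cap Y)>d-1$. It exists because $\mathbb C^D$ qualifies. The hypothesis forces $\dim Y\ge d+1$. Replace $E$ by $E\cap Y$, and take $\pi,\nu,a$ as in Section A.2.

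Some $d+1$ coordinate functions are algebraically independent on $Y$. Let $\mathcal Q_q\subset\mathcal P_q$ consist of the polynomials in these coordinates, so that
$$\dim\mathcal Q_q=\binom{q+d+1}{d+1}.$$
For nonzero $Q\in\mathcal Q_q$, every component of $Y\cap\{Q=0\}$ has smaller dimension than $Y$. By minimality, $\dim_H(E\cap\{Q=0\})\le d-1$. The projection of this set is therefore $\nu$-null.

We claim that there is $c_q>0$ such that every $Q\in\mathcal Q_q$ with $|Q|_1=1$ satisfies
$$\nu(\Sigma_Q)\le\tfrac14,\qquad\text{where }\Sigma_Q=\pi(E\cap\{|Q|\le c_q\}). \tag{9}$$
For fixed $Q$, the compact sets $\pi(E\cap\{|Q|\le2c\})$ decrease to $\pi(E\cap\{Q=0\})$ as $c\downarrow0$. One of them has measure at most $1/4$, and its value of $c$ works for every $Q'$ with $|Q'-Q|_1<c$. Compactness of the unit sphere of $\mathcal Q_q$ proves the claim.

**Choice of constants.** Suppose $\kappa_d(E)<K$ for an integer $K$. Set $m=2^dK$ and $b=a(d+1)$. Choose $q$ so large that
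$$\binom{q+d+1}{d+1}>mK(2J+4)^d,\qquad\text{where }J=3bmq. \tag{10}$$
This is possible because the right side is $O(q^d)$. By Lemma A.1, choose $r\le\min\{c_q,2^{-d-3}\}$ for which the flat cubes have measure at least $1/2$. Put $\rho=r^b$. All these constants now remain fixed.

**Choice of cells.** We construct $Q_j$ and flat cubes $I_j$ for $j=1,\dots,m$ in turn. By (10), there is
$$Q_j\in\mathcal Q_q\cap Z_{I_1}\cap\dots\cap Z_{I_{j-1}},\qquad|Q_j|_1=1.$$
By (9), the flat cubes retain measure at least $1/4$ after $\Sigma_{Q_j}$ is removed. So there is a flat cube $I_j$ for which $G_j=(I_j\cap\pi(E))\setminus\Sigma_{Q_j}$ satisfies
$$\nu(G_j)\ge\tfrac14(r/2)^d\ge2r^{d+1}.$$
Let $E_j=E\cap\pi^{-1}(G_j)$, so that $\pi(E_j)=G_j$. By construction,
$$|Q_j|\le1\text{ on }E,\qquad|Q_j|\ge\rho\text{ on }E_j,\qquad|Q_j|\le\rho^{3mq}\text{ on }E_i\text{ for }i<j. \tag{11}$$
Lemma D.2 also gives
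$$\|p\circ\pi\|_{E_j}\ge\rho^{\ell}|p|_1\qquad(p\in\mathcal P_\ell^d,\ \ell\ge1). \tag{12}$$

**A large stable subspace.** For $p_1,\dots,p_m\in\mathcal P_{qn}^d$, not all zero, put
$$P=\sum_{j=1}^mQ_j^n\,(p_j\circ\pi)\in\mathcal P_{2qn}.$$
Let $\tau=\rho^{3qn}$. Choose $i$ maximizing $\tau^i|p_i|_1$, and normalize so that $|p_i|_1=1$. Then $|p_j|_1\le\tau^{i-j}$ for every $j$. On $E_i$, (11) and (12) give the following bounds:

- The $i$th summand has supremum norm at least $\rho^{n+qn}\ge\tau^{2/3}$.
- A summand with $j<i$ is bounded by $\tau^{i-j}\le\tau$.
- A summand with $j>i$ is bounded by $\tau^m\tau^{i-j}\le\tau$.

Consequently $\|P\|_E\ge\tau^{2/3}-m\tau\ge\tau$ for large $n$, whereas $|P|_1\le mD^{qn/2}\tau^{1-m}$. The map $(p_j)\mapsto P$ is thus injective, and for a fixed $A$ and all large $n$,
$$\mathrm{sd}_E(2qn,e^{-An})\ge m\binom{qn+d}d.$$
By (5), $\kappa_d(E)\ge m2^{-d}=K$, a contradiction. ∎

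### A.4 Proof of Lemma 4.3

By Lemma 4.1, any finite family of essential varieties has total degree at most $\kappa_d(E)$. Hence there are finitely many, and $\deg V(E)\le\kappa_d(E)$.

Suppose $\dim_H(E\setminus V(E))>d-1$. This set is a countable union of compact sets, so it contains a compact $E'$ with $\dim_HE'>d-1$. A variety essential for $E'$ would be essential for $E$ and hence disjoint from $E'$, so none exists. Lemma 4.2 gives $\kappa_d(E)\ge\kappa_d(E')=\infty$, a contradiction. ∎

## B Proofs of Theorems in Section 3

For fixed $u>0$, let $n_u=\lfloor uN_T\rfloor$. Then $n_u=o(\ln T)$ and $n_u\ln n_u=(u+o(1))\ln T$.

For the upper bounds we may assume $\deg_d\mathcal X<\infty$. Equations (3) and (4) give
$$h(n_u)\le(\deg_d\mathcal X+o(1))u^dM_T,\qquad\varepsilon_{n_u}^2=T^{-u+o(1)}. \tag{13}$$

For the lower bounds we may assume $\underline{\deg}_d\mathcal X>0$. Fix a real number $m$ with $0<m<\underline{\deg}_d\mathcal X$. Lemma 4.3 and (2) give subspaces $W_n\subset w\mathcal P_n|_{\mathcal X}$ such that, for each fixed $u$ and large $T$,
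$$\dim W_{n_u}\ge mu^dM_T,\qquad\|g\|_{\mathcal X}\ge T^{-u/2-o(1)}\|g\|_{\mathcal H}\quad(g\in W_{n_u}). \tag{14}$$
These dimensions are at most $(n_u+1)^D=T^{o(1)}$.

### B.1 Proof of Theorem 3.1

For a design of $T$ points, let $\alpha_j$ be the eigenvalues of $\lambda^{-2}K_T$, and put $c_T(v)=\#\{j:\alpha_j>T^{1-v}\}$. Then
$$\sum_j\max\{\ln\alpha_j,0\}=\ln T\int_{-\infty}^1c_T(v)\,dv. \tag{15}$$

**Upper bound.** Take a maximizing design. By (3), $K_T$ is the sum of a matrix of rank at most $h(n)$ and a positive semidefinite matrix of trace at most $T\varepsilon_n^2$. By Weyl's inequalities, the $\alpha_j$ beyond the largest $h(n)$ sum to at most $\lambda^{-2}T\varepsilon_n^2$.

By (13), $c_T(v)\le h(n_u)$ for large $T$ whenever $u>\max\{v,0\}$. Thus
$$\limsup_Tc_T(v)/M_T\le(\deg_d\mathcal X)\max\{v,0\}^d.$$
For large $T$, we also have $c_T(v)=0$ for all $v\le-1$, and $c_T(v)\le h(n_2)=O(M_T)$ for all $v\le1$. Finally, $\sum_j\ln(1+\alpha_j)$ exceeds (15) by at most $h(n_2)\ln2+o(1)$.

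The reverse Fatou lemma proves the upper bound, since $\Gamma_T=\frac12M_T\ln T\int_0^1v^d\,dv$.

**Lower bound.** Take the nodes of Lemma D.1 for each $W_n$ with $n\le N_T$. There are $T^{o(1)}$ nodes in total. Distribute the $T$ queries among them as evenly as possible. For fixed $0<u<v\le1$ and $g\in W_{n_u}$,
$$\sum_{t=1}^Tg(x_t)^2\ge T^{1-o(1)}\|g\|_{\mathcal X}^2\ge T^{1-u-o(1)}\|g\|_{\mathcal H}^2.$$
The quadratic form on the left has the same nonzero eigenvalues on $\mathcal H$ as $K_T$. The min–max principle gives $c_T(v)\ge mu^dM_T$ for large $T$. Let $u\uparrow v$, apply Fatou's lemma in (15), and let $m\uparrow\underline{\deg}_d\mathcal X$. ∎

### B.2 Proof of Theorem 3.2

**Lower bound.** Fix an algorithm, $u\in(0,1)$, and $x_0\in\mathcal X$. Let $W$ consist of the functions in $W_{n_u}$ that vanish at $x_0$. Its dimension satisfies $H\ge mu^dM_T-1$. Let $\xi$ be the expected empirical distribution of the queries under $f=0$.

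There is a nonzero $g\in W$ with
$$\int g^2\,d\xi\le\|g\|_{\mathcal X}^2/H.$$
This is immediate if the $L^2(\xi)$ form is degenerate on $W$. Otherwise, take an orthonormal basis $(e_i)$, choose $x$ with $\sum_ie_i(x)^2\ge H$, and set $g=\sum_ie_i(x)e_i$.

Scale $g$ so that
$$\|g\|_{\mathcal X}=\Delta:=\frac\sigma2\sqrt{\frac{H\ln(1/\delta)}T}.$$
By (14), $\|g\|_{\mathcal H}\le T^{(u-1)/2+o(1)}\le B$ for large $T$.

On any history, the cumulative regrets measured against $g$ and $-g$ sum to $T(\max g-\min g)\ge T\Delta$. After a change of sign, the event $\mathcal A$ that the regret against $g$ is at least $T\Delta/2$ therefore has $\mathbb P_0(\mathcal A)\ge1/2$. Data processing and the chain rule give
$$\frac12\ln\frac1{4\mathbb P_g(\mathcal A)}\le\mathrm{KL}(\mathbb P_0\|\mathbb P_g)=\frac T{2\sigma^2}\int g^2\,d\xi\le\frac18\ln\frac1\delta.$$
Thus $\mathbb P_g(\mathcal A)\ge\delta^{1/4}/4>\delta$, and $\mathcal R_{T,\delta}\ge T\Delta/2$. Let $u\uparrow1$ and $m\uparrow\underline{\deg}_d\mathcal X$. The argument applies unchanged to $Tr_T$.

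**Upper bound.** We use phased elimination for a misspecified linear model (Lattimore et al., 2020). Uniform confidence bounds come from the tensor-power argument of Bloom et al. (2012).

Take $u=2^{1/d}$, $n=n_u$, and $U=w\mathcal P_n|_{\mathcal X}$. For large $T$, we have $\dim U\le H:=3(\deg_d\mathcal X)M_T$. By (3), $f$ is uniformly within $\varepsilon=B\varepsilon_n=T^{-u/2+o(1)}$ of an element of $U$.

Start with a finite $1/T$-net of $\mathcal X$ as the active set. This costs $O(1/T)$ regret per step, because the RKHS ball is uniformly Lipschitz. Index the phases by the integers $j$ with $2^j\ge H^2$.

On the active set $A_j$, the Kiefer–Wolfowitz theorem (Lattimore & Szepesvári, 2020, Theorem 21.1) gives a probability measure $\xi_j$ with at most $H^2$ atoms such that
$$\|g\|_{A_j}^2\le H\int g^2\,d\xi_j\qquad(g\in U).$$
Query each atom $x$ exactly $\lceil2^j\xi_j(x)\rceil$ times. This uses between $2^j$ and $2^{j+1}$ queries.

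Let $\hat f_j$ be the least-squares fit in $U|_{A_j}$ to these observations. Its value at $x\in A_j$ is a weighted sum of the observations. The squared weights sum to at most $H2^{-j}$, so the absolute weights sum to at most $\sqrt{2H}$. Consequently,
$$|\hat f_j-f|\le|g_j|+(1+\sqrt{2H})\varepsilon\quad\text{on }A_j,$$
where, conditionally on the past, $g_j$ is a centered Gaussian element of $U|_{A_j}$ with pointwise variance at most $\sigma^2H2^{-j}$.

Put $\Lambda=\lceil\ln(1/\delta)\rceil$ and $L=(\Lambda n+1)^D$. The function $g_j^\Lambda$ belongs to $w^\Lambda\mathcal P_{\Lambda n}|_{A_j}$, which has dimension at most $L$. Lemma D.1 gives a set $Y_j\subset A_j$, determined by $A_j$, such that
$$|Y_j|\le L,\qquad\|g_j\|_{A_j}\le(2L)^{1/\Lambda}\|g_j\|_{Y_j}.$$
At most $\log_2T$ phases are completed. By a union bound, with probability at least $1-\delta$, all of them satisfy $\|\hat f_j-f\|_{A_j}\le\Delta_j$, where
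$$\Delta_j=(2L)^{1/\Lambda}\sigma\sqrt{2H2^{-j}\beta}+(1+\sqrt{2H})\varepsilon,\qquad\beta=\ln\frac{2L\log_2T}\delta.$$

Let $A_{j+1}$ consist of the points of $A_j$ where $\hat f_j$ is within $2\Delta_j$ of its maximum. On the above event, the best net point survives, and all of $A_{j+1}$ is within $4\Delta_j$ of it in reward. Summing over the phases gives, for an absolute $C$,
$$R_T\le C(2L)^{1/\Lambda}\sigma\sqrt{TH\beta}+O(H^2+T\varepsilon\sqrt H).$$
The last term is $o(\sqrt T)$ because $u>1$. The last completed phase has $2^j\ge T/8$, so reporting any surviving point gives the same bound for $Tr_T$.

For large $T$, $\ln L\le D(\ln\Lambda+\ln\ln T)$. If $\delta\le1/\ln T$, then $\ln L\le2D\Lambda$ and $\beta=O(D\Lambda)$. If $\Lambda/\ln\ln T\to\infty$, then $(2L)^{1/\Lambda}\to1$ and $\beta/\Lambda\to1$. This proves both claims about the constant. ∎

### B.3 Proof of Theorem 3.3

The rank and trace argument of Section B.1 shows that, for $u>1$ and large $T$, at most $h(n_u)$ eigenvalues exceed $1/T$. Letting $u\downarrow1$ proves the upper bound.

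For the lower bound, define the compact sets
$$E_c=\{x\in\mathcal X:\mu(\bar B(x,r))\ge cr^{D+1}\text{ for all }0<r\le1\}.$$
They increase to a set of full measure as $c\downarrow0$. Indeed, the generation-$j$ dyadic subcubes of $[-1,1)^D$ with mass below $2^{-j(D+1)}$ have total mass at most $2^{-j}$, and the Borel–Cantelli lemma applies.

We claim that $K:=\sup_c\kappa_d(E_c)$ is at least $\deg_d\mathcal X$. Suppose $K<\infty$. The varieties $V(E_c)$ of Lemma 4.3 increase as $c\downarrow0$ and have degree at most $K$, so they stabilize at a variety $V$. Each $E_c\setminus V$ has dimension at most $d-1$ and is therefore $\mu$-null. Hence $\mathcal X\subset V$, which proves the claim.

Fix $0<m<\deg_d\mathcal X$. There are $c,A>0$ with $\mathrm{sd}_{E_c}(n,e^{-An})\ge mn^d/d!$ for large $n$. Let $p$ belong to a corresponding subspace, with $|p|_1=1$. By (1), $|p|\ge e^{-An}/2$ on a ball of radius $e^{-An}/(2n)$ centered in $E_c$. Thus $\|wp\|_{L^2(\mu)}\ge e^{-O(n)}$.

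Take $n=n_u$ with $u<1$. By (2),
$$\|wp\|_{L^2(\mu)}^2\ge T^{-u-o(1)}\|wp\|_{\mathcal H}^2.$$
The min–max principle gives at least $(m-o(1))u^dM_T$ eigenvalues above $1/T$. Let $u\uparrow1$ and $m\uparrow\deg_d\mathcal X$. ∎

## C Proofs of Results in Section 5

### C.1 Proof of Theorem 5.1

By Theorem 3.1, the limit is $\frac12\deg_d\mathcal X$. Ellipsoids have degree $2$. It remains to show that $\deg_d\mathcal X\le2$ forces $\mathcal X$ to be an ellipsoid.

First, $\mathcal X$ cannot lie in a union of two real affine $d$-planes $\Pi_1,\Pi_2$. By invariance of domain, $\mathcal X\setminus\Pi_2$ would be open and closed in $\Pi_1\setminus\Pi_2$. All components of the latter are unbounded, so $\mathcal X\subset\Pi_2$. But then $\mathcal X$ is open and closed in $\Pi_2$, which is impossible.

Thus $\mathcal X$ lies in an irreducible $d$-variety of degree $2$. Such a variety is a quadric in a complex affine $(d+1)$-plane (Harris, 1992, Corollary 18.12). By the preceding paragraph, the real points of this plane have dimension $d+1$. We may therefore assume that $\mathcal X\subset\{Q=0\}\subset\mathbb R^{d+1}$ for a nonzero real polynomial $Q$ of degree at most $2$.

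By the Jordan–Brouwer theorem, the complement of $\mathcal X$ has a bounded component $\Omega$, and $Q$ vanishes on $\partial\Omega$. After a change of sign, $Q$ attains a positive maximum over $\overline\Omega$ at some $x_0\in\Omega$. Hence $Q(x_0+v)=Q(x_0)-\beta(v)$ for a quadratic form $\beta$. Every ray from $x_0$ meets $\partial\Omega$, so $\beta$ is positive definite. Thus $\{Q=0\}$ is an ellipsoid. Since $\mathcal X$ is open and closed in it, they coincide. ∎

### C.2 Proof of Proposition 5.2

**Part 1.** A polynomial shear is a polynomial automorphism of $\mathbb C^{d+1}$. The Zariski closure of $\mathcal X_\varphi$ is therefore defined by the irreducible polynomial
$$x_1^2+\dots+x_d^2+(x_{d+1}-\varphi(x_1))^2-1,$$
which has degree $2j$.

Conversely, suppose that a nonzero polynomial vanishes on $\mathcal X_\varphi$. Fixing small generic values of $x_2,\dots,x_d$ shows that $\varphi(x_1)+\sqrt{c-x_1^2}$ is an algebraic function for some $c>0$. Hence $\varphi$ is algebraic. An entire algebraic function has polynomial growth and is therefore a polynomial.

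**Part 2.** Moving every design point by at most $\eta$ changes the entries of $K_T$ by $O(\eta)$. It therefore changes $\ln\det(I+\lambda^{-2}K_T)$ by $O(T^2\eta)$.

If $\psi$ is a polynomial of degree at most $j$ with $|\psi|_1\le1$, then $\mathcal X_\psi$ lies in the ball of radius $2$ and has $h(n)\le2j\binom{n+d}d$. The upper bound in Section B.1 uses only such data. So there are $T_1<T_2<\cdots$ such that
$$\gamma_T(\mathcal X_\psi)+1\le\omega_T\Gamma_T$$
for every such $\psi$ and all $T\ge T_j$.

Choose $\eta_j>0$ so that displacements of size at most $\eta_j$ change $\gamma_T$ by at most $1$ for $T\le T_{j+1}$. Let
$$\varphi(x)=\sum_{i\ge1}c_ix^i,\qquad c_i=2^{-i}\min\{1/i!,\eta_1,\dots,\eta_{i-1}\}.$$
This function is entire and is not a polynomial. For $T_j\le T\le T_{j+1}$, comparison with its degree-$j$ truncation proves the claim.

**Part 3.** Choose $z_i\in\mathbb R^2$ with $\|z_i\|_2\le e^{-e^i}$ and with all coordinates algebraically independent over $\mathbb Q$. Then $Z=\{0,z_1,z_2,\dots\}$ is compact and Zariski dense in $\mathbb C^2$. The set $\mathcal X=[0,1]^{d-1}\times Z$ has the stated local dimension and has $\deg_d\mathcal X=\infty$.

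Moving all $z_i$ with $i>2\ln\ln T$ to $0$ changes $\gamma_T$ by $o(1)$. What remains is a union of $O(\ln\ln T)$ cubes of dimension $d-1$. Each has MIG $O((\ln T)^d)$, by Theorem 3.1 or directly if $d=1$. The MIG is subadditive over unions by Fischer's determinant inequality. Hence $\gamma_T(\mathcal X)=O((\ln T)^d\ln\ln T)=o(\Gamma_T)$. ∎

## D Helper Lemmas

### D.1 Interpolation Nodes

The following is the classical construction of Fekete points.

**Lemma D.1.** Let $U$ be an $H$-dimensional space of bounded functions on a set $G$. There are $z_1,\dots,z_H\in G$ and $L_1,\dots,L_H\in U$ with $L_i(z_j)=\mathbf 1\{i=j\}$ and $\|L_i\|_G\le2$. In particular, $\|g\|_G\le2H\max_i|g(z_i)|$ for $g\in U$.

*Proof.* Fix a basis $(g_i)$. Choose nodes at which $|\det[g_i(z_j)]|$ is at least half its supremum, and apply Cramer's rule. ∎

### D.2 A Remez Inequality

**Lemma D.2.** Let $F\subset[-\frac12,\frac12]^d$ be compact with $\dim_HF>d-1$. There are a probability measure $\nu$ on $F$, vanishing on sets of dimension at most $d-1$, and a positive integer $a$ such that
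$$\|p\|_G\ge(\nu(G)/2)^{an}|p|_1$$
for every Borel set $G\subset F$, every $n\ge1$, and every $p\in\mathcal P_n^d$.

*Proof.* Fact D.3 gives $s>d-1$, $C_F\ge1$, and a probability measure $\nu$ on $F$ with $\nu(I)\le C_F2^{-js}$ for all dyadic cubes $I$ of generation $j$. This measure vanishes on sets of dimension at most $d-1$.

Assume $\nu(G)>0$ and $|p|_1=1$. Let $\nu_G$ be $\nu$ conditioned on $G$, let $M=C_F/\nu(G)$, and put $v=\frac1n\ln|p|$. Below, $C$ depends only on $d$ and $s$. Write $v_I$ for the Lebesgue mean of $v$ on $I$, and $\mathrm{osc}_Iv$ for the mean of $|v-v_I|$ on $I$.

For $z\in\mathbb C$, the function $g(t)=\ln|t-z|$ satisfies
$$g_{[-1,1]}\ge\ln(1+|z|)-C,\qquad\mathrm{osc}_Jg\le\frac C{1+\mathrm{dist}(z,J)/|J|} \tag{16}$$
for every interval $J$. By scaling, it suffices to check $J=[-1,1]$. For $|z|\le3$, both bounds follow from the uniform integrability of the logarithm. For $|z|>3$, use $|t-z|\ge(1+|z|)/2$ and $|g'|\le1/\mathrm{dist}(z,J)$.

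**The Lebesgue mean.** A one-variable polynomial $c\prod_i(t-z_i)$ has all its coefficients bounded by $|c|\prod_i(1+|z_i|)$. Applying the first bound in (16) one variable at a time shows that the mean of $\ln|p|$ on $[-1,1]^d$ is at least $\ln|c_\alpha|-Cn$, for every coefficient $c_\alpha$ of $p$. Some coefficient has modulus at least $(n+1)^{-d}$. Thus $v\le0$ is integrable, with mean at least $-C$.

**Oscillation.** On almost every axis-parallel line, $v$ is a constant plus $1/n$ times a sum of at most $n$ functions $\ln|t-z|$. Averaging one coordinate at a time bounds $\mathrm{osc}_Iv$ by the sum, over the $d$ directions, of the average one-dimensional oscillation on $I$.

Along a row of $2^j$ cubes of generation $j$, the second bound in (16) sums to at most $C(j+1)$. There are $2^{j(d-1)}$ rows in each direction. Therefore
$$\mathrm{osc}_Iv\le C,\qquad\sum_{I\text{ of generation }j}\mathrm{osc}_Iv\le C(j+1)2^{j(d-1)}.$$

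**Passing to $\nu_G$.** Let $v_j$ equal $v_I$ on each cube $I$ of generation $j$. On such a cube, $|v_{j+1}-v_j|\le2^d\,\mathrm{osc}_Iv$. Since $\nu_G(I)\le M2^{-js}$,
$$\sum_{j\ge0}\int|v_{j+1}-v_j|\,d\nu_G\le C\sum_{j\ge0}\min\{1,M(j+1)2^{-j(s-d+1)}\}\le C\ln(eM).$$
Some $x\in G$ therefore has $\sum_j|v_{j+1}(x)-v_j(x)|\le C\ln(eM)$. The function $v$ is continuous with values in $[-\infty,0]$, so $v_j(x)\to v(x)$. Together with $v_0\ge-C$, this gives
$$|p(x)|\ge\bigl(\nu(G)/(eC_F)\bigr)^{Cn}.$$
A sufficiently large integer $a$, independent of $G$, $n$, and $p$, gives the stated form. ∎

### D.3 Cited Results

**Fact D.3 (Frostman's lemma and the projection theorem; Mattila, 1995, Chapters 8 and 9).** Let $E\subset\mathbb R^D$ be compact. For $0<s<\dim_HE$, there is a probability measure on $E$ that gives mass $O(r^s)$, uniformly, to balls of radius $r$. For almost every orthogonal projection $\pi$ onto a $d$-dimensional subspace, $\dim_H\pi(E)=\min\{d,\dim_HE\}$.

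A subset of a complex manifold is *pluripolar* if it is locally contained in the $-\infty$ set of a plurisubharmonic function that is not identically $-\infty$. For a variety, the term refers to its regular part.

**Fact D.4 (Siciak's criterion; Klimek, 1991, Sections 5.1 and 5.2).** Let $F\subset\mathbb C^d$ be compact. If there is $C$ such that $|p(z)|\le(C(1+\|z\|))^{\deg p}\|p\|_F$ for all complex polynomials $p$ and all $z\in\mathbb C^d$, then $F$ is not pluripolar.

**Fact D.5 (Sadullaev, 1983).** Let $V\subset\mathbb C^D$ be an irreducible algebraic variety, and let $E\subset V$ be compact and not pluripolar in $V$. For every compact $X\subset V$, there is $C\ge1$ such that $\|p\|_X\le C^{\deg p}\|p\|_E$ for all complex polynomials $p$.
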